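# When Linear Mind Change Bounds Cost a Turing Jump

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma, Stephan and Ventsov showed that a learner which converges on every function computable in the jump $A'$ can be given a computable, linearly ordered mind change counter without infinite $A$-computable descending sequences. The present paper determines, for every recursively enumerable (r.e.) set $A$, exactly which oracles $B$ can take the place of $A'$ in this result.

If $A$ is high$_2$, no improvement is possible: $B$ must compute $A'$. This lower bound also holds for all high$_2$ sets below the halting problem $K$ and for $K',K'',\ldots$, and it holds even if the learner may be replaced by another one for the same class. If $A$ is r.e. and not high$_2$, it is necessary and sufficient that $B$ have PA degree relative to $A$.

For r.e. $A$ the same line separates a second pair of behaviours. The classes learnable with such counters can be characterized by convergence on a set of Turing degrees if and only if $A$ is not high$_2$.

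## 1 Introduction

In Gold's model of identification in the limit [7], a computable learner reads the values of a function and outputs a program after each of them. It learns a class $S$ if on every $f\in S$ these programs converge to a program for $f$. Progress towards convergence can be documented by a *counter*. This is a computable map from finite inputs to an enumerable, effectively ordered set $Q$, which never increases as more data arrive and decreases at every mind change.

Freivalds and Smith [5] let the counter range over constructive ordinals. Sharma, Stephan and Ventsov [15] admitted linear orders (Type 3) and partial orders (Type 4) which merely have no computable infinite descending sequence. They related these bounds to the set of inputs on which the learner converges. Ordinal bounds correspond to convergence on all functions, and Type 4 bounds to convergence on all computable functions. For a linear bound, convergence on all $K$-computable functions is sufficient [15, Theorem 2.1].

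Directly after that theorem they state its general form, from which they derive the characterization of ordinal bounds. We use the following notation for it.

- $\mathrm{Lin}[A]$ consists of the classes learnable with a counter in a linear order that has no infinite $A$-computable descending sequence.
- $\mathrm{Conv}[B]$ consists of the classes learnable by a learner that converges on every $B$-computable function.
- For a set $\mathcal D$ of Turing degrees, $\mathrm{Conv}[\mathcal D]$ consists of the classes learnable by a learner that converges on every function whose degree is in $\mathcal D$.

Learners, counters and orders do not use the oracle, and $Q$ can be taken to be a set of rationals. The result of [15] is that
$$\mathrm{Conv}[A']\subseteq \mathrm{Lin}[A]\quad\text{for every }A.$$
In the other direction only $\mathrm{Lin}[A]\subseteq\mathrm{Conv}[A]$ is immediate. The jump enters through one particular lexicographic order, so one may ask whether a better choice of order avoids it. We answer this for all r.e. sets $A$.

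Recall that a set $A\le_T K$ is *high$_2$* if $A''\equiv_T K''$. A set $B$ is *PA over $A$* if it computes a branch of every infinite $A$-computable binary tree. Such a $B$ computes $A$, but it may satisfy $B'\equiv_T A'$ and so need not compute $A'$ [11]. Table 1 lists the results.

| The r.e. set $A$ is | $\mathrm{Conv}[B]\subseteq\mathrm{Lin}[A]$ iff | $\mathrm{Lin}[A]=\mathrm{Conv}[\mathcal D]$ for some $\mathcal D$ |
|---|---|---|
| high$_2$ | $A'\le_T B$ | no |
| not high$_2$ | $B$ is PA over $A$ | yes |

Table 1: The two cases for r.e. oracles

**The Lower Bound:** For high$_2$ r.e. $A$ we construct a tree all of whose branches compute $A'$ when joined with $A$, although every computable linear counter for it has an $A$-computable descending sequence. The construction, and with it the first row of the table, also covers all high$_2$ sets below $K$ and the sets $K',K'',\ldots$.

**The Upper Bound:** For the remaining r.e. sets we construct infinitely many counters at once. If all of them failed, $A''$ would compute a function that is diagonally noncomputable relative to $K'$. Arslanov's completeness criterion [1, 8] would then make $A$ high$_2$.

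**Earlier Work on Linear Extensions:** Rosenstein and Statman found a computable partial order without computable descending sequences all of whose computable linear extensions have one. Rosenstein showed that a limit-computable extension without such sequences always exists [13], and Cooper, Gay, Harris, Lee and Morphett [3] improved this to an $\omega$-r.e. extension. Downey, Hirschfeldt, Lempp and Solomon [4] studied the proof-theoretic strength of the extension principle. Goh, Pauly and Valenti [6] and Calvert, Franklin and Turetsky [2] compared the task of finding descending sequences with that of finding branches.

Here the linear order has to stay computable while it withstands a prescribed oracle. We know of no earlier determination of the cost of this. Our lower bound builds an order in response to a prospective linearization, as in [4]. It also uses the method of escaping a dominating function, which goes back to Martin [12] and Jockusch and Posner [10].

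Below, $\varphi_e$ and $W_e$ are the usual numberings of the partial computable functions and the r.e. sets. Descending sequences are always infinite.

## 2 Learners and Trees

This section translates the problem into one about trees and gives a first necessary condition.

A *tree* is an r.e. set $T\subseteq\mathbb N$ containing the root $0$, together with a partial computable parent function $p$ such that $p(t)\in T$ and $p(t)<t$ for all other $t\in T$. It is *standard* if $T=\mathbb N$. Any infinite decidable tree of finite objects becomes standard when its nodes are listed with parents first. A *path* is a finite sequence $0=t_0,t_1,\ldots,t_n$ with $p(t_{i+1})=t_i$, and a *branch* is an infinite such sequence.

A *ranking* of $T$ is a partial computable function $r$ with domain $T$ and rational values such that $r(t)<r(p(t))$ for $t\neq0$. It is an *$A$-ranking* if its range contains no $A$-computable descending sequence. Equivalently, every nonempty subset of $T$ that is r.e. in $A$ has an element of least rank.

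Any computable linear order may be used in place of the rationals, since it embeds computably into them. We shall use the *Kleene–Brouwer order* on strings over a linear order. In it, one string lies below another if it properly extends it or is smaller at the first difference.

Following [15, Theorem 2.6], let $S_T$ be the class of those functions which are almost everywhere $0$ and whose nonzero values $t_1,\ldots,t_n$ give a path $0,t_1,\ldots,t_n$ of $T$.

**Theorem 2.1** *Let $T$ be a tree.*

(a) *$S_T\in\mathrm{Lin}[A]$ iff $T$ has an $A$-ranking.*

(b) *$S_T\in\mathrm{Conv}[\mathcal D]$ iff no degree in $\mathcal D$ computes a branch of $T$.*

**Proof** Define a learner as follows. On input $\eta$, consider the prefixes of $\eta$ which are empty or end in a nonzero value, and whose nonzero values are seen within $|\eta|$ steps to give a path. Let $\tau$ be the longest of them, and output a canonical program for $\tau0^\infty$.

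This learner learns $S_T$, and it changes its mind only when $\tau$ grows. So it diverges only on functions whose nonzero values give a branch. Given a ranking, the rank of the last node of the current path is a counter for it. This proves both implications from right to left.

Now let $N$ be any learner for $S_T$. Suppose that the nonzero values of $\eta$ give the path to $t$, and that $t'$ is a child of $t$. For all large $k$, $N(\eta0^k)$ is a program for $\eta0^\infty$, which $N$ has to abandon on $\eta0^kt'0^\infty$. Hence for all large $k$ there is an $l$ such that $N$ changes its mind between $\eta$ and $\eta0^kt'0^l$.

Let $\eta_0$ be empty, and obtain $\eta_{t'}$ from $\eta_t$ by searching for such an extension. If $N$ has a counter $c$, then $t\mapsto c(\eta_t)$ is a ranking with values in the same order. This completes (a).

If a set $X$ computes a branch, carry out the same search along this branch, choosing $k$ so that the position of the $n$-th nonzero value has parity $X(n)$. The resulting function is Turing equivalent to $X$, and $N$ diverges on it. This completes (b). ∎

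**Theorem 2.2** *$\mathrm{Conv}[B]\subseteq\mathrm{Lin}[A]$ iff every tree without a $B$-computable branch has an $A$-ranking. It suffices to check this for standard trees.*

**Proof** One direction follows from Theorem 2.1. For the other, let $M$ converge on all $B$-computable functions. Order the empty string and the strings at which $M$ changes its mind by the prefix relation. Add infinitely many leaves at the root and make the tree standard. A branch computes a function on which $M$ diverges, so no branch is $B$-computable. Given an $A$-ranking, let the counter value on $\eta$ be the rank of the longest prefix of $\eta$ in the tree. ∎

Call $A$ a *singleton* if it is Turing equivalent to the only branch of some standard tree. Every $\Pi^0_2$ singleton has this property, in particular every $A\le_TK$ and each of $K',K'',\ldots$ [9, 14].

For a singleton $A$ we fix such a tree $U$ and its branch $g$. The numbers on $g$ are called *true*. An oracle computation *converges at* a number $\sigma$ if it halts with the $U$-path to $\sigma$ as a finite oracle, in at most as many steps as this path is long. This relation is decidable and persists to $U$-descendants. A computation halts with oracle $g$ iff it converges at some true number.

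**Theorem 2.3** *If $A$ is a singleton and $\mathrm{Conv}[B]\subseteq\mathrm{Lin}[A]$, then $B$ is PA over $A$. In particular $A\le_TB$.*

**Proof** Let $V$ be an infinite binary tree which some program decides with oracle $g$. Consider the pairs $(\sigma,\eta)$ such that $\sigma$ has depth $n$ in $U$, $\eta\in\{0,1\}^n$, and the program rejects no nonempty prefix of $\eta$ at $\sigma$. With parents taken in both coordinates, these pairs form a decidable tree. Each of its branches computes a branch of $V$.

For every $n$, the nodes $(g(n),\eta)$ form a nonempty finite set which can be computed from $A$. Under any ranking, the largest rank in this set strictly decreases with $n$. So there is no $A$-ranking, and $B$ computes a branch by Theorem 2.2. ∎

## 3 Oracles for Which the Jump Is Necessary

The lower bound holds for all singletons $A$ which are generalized high$_2$, that is, which satisfy
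$$(A\oplus K)''\le_T A''. \tag{$*$}$$
These include the high$_2$ sets below $K$ and the sets $K,K',K'',\ldots$.

The idea is to keep nodes of low rank in reserve. When a number enters $A'$, the current part of the tree is abandoned and the construction continues from a reserve, so the ranks go on decreasing. The ranking can spoil a reserve by giving a later node a still lower rank. Reserves are therefore chosen only after a delay, measured by an $A$-computable clock which is slow enough infinitely often. Condition $(*)$ lets us stop every clock that is not slow enough.

**Theorem 3.1** *Let $A$ be a singleton satisfying $(*)$. There is a tree $T$ without an $A$-ranking such that $A'\le_T f\oplus A$ for every branch $f$ of $T$.*

**Proof** We first define the clocks, then the tree, and then verify its two properties.

*The clocks.* Read the values of $\varphi_e$ as rationals. Let $m_e(i)$ be the least element of $W_i\cap\mathrm{dom}(\varphi_e)$ at which $\varphi_e$ takes its minimum on this set. Put $m_e(i)=0$ if the set is empty, and leave $m_e(i)$ undefined if the set is nonempty and there is no minimum. The functions $m_e$ are uniformly partial $K$-computable.

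Fix a nondecreasing $K$-computable function $\beta$ which dominates all computable functions. Let $\nu(n)$ be the least true number above $n$. Put
$$D_e(n)=\max\{m_e(i):i\le\beta(n)\},\qquad E_e(n)=D_e(\nu(D_e(n))).$$
The $E_e$ are uniformly partial $(A\oplus K)$-computable, and $E_e$ is total iff $m_e$ is. We claim that there are uniformly partial $g$-computable functions $h_{e,w}$ with the following properties.

- (C1) If $h_{e,w}$ is total, then $E_e$ is total and $h_{e,w}(n)>E_e(n)$ for infinitely many $n$.
- (C2) If $E_e$ is total, then $h_{e,w}$ is total for some $w$.

Consider the statement "$E_e$ and $\varphi^g_i$ are total and $\varphi_i^g(n)>E_e(n)$ infinitely often". It is $\Pi^0_2$ in $A\oplus K$. By $(*)$ it is decidable in $g''$, so it has the form $\exists j\,\forall n\,\exists m\;P(e,i,j,n,m)$ with $P$ computable in $g$. Let $h_{e,\langle i,j\rangle}(n)=\varphi_i^g(n)$ if $\exists m\,P(e,i,j,n,m)$, and leave it undefined otherwise. Then (C1) holds.

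If (C2) failed, $E_e$ would dominate all total $g$-computable functions. Then $\varphi_i^g$ would be total iff, for almost all $n$, it halts on $0,\ldots,n$ within $E_e(n)$ steps. Totality would thus be both $\Sigma^0_2$ and $\Pi^0_2$ in $A\oplus K$. This gives $A''\le_T(A\oplus K)'$, contradicting $(*)$.

*The tree.* For all $e,w$ we build a tree $T_{e,w}$. The tree $T$ consists of a root to which copies of all $T_{e,w}$ are attached. Node $x$ of $T_{e,w}$ gets the code $\langle e,w,x\rangle$, where the coding is increasing in $x$ and $\langle e,w,x\rangle>x$.

Fix $e,w$, and write $r(x)=\varphi_e(\langle e,w,x\rangle)$, $h=h_{e,w}$, $D=D_e$ and $E=E_e$. From now on "node" and "parent" refer to $T_{e,w}$.

Each node $x$ receives a *chain* $0=u_0,u_1,\ldots,u_n=x$ of nodes, each a proper $U$-ancestor of the next. The chain of $u_i$ will be $u_0,\ldots,u_i$. Every node other than $0$ is either an *advance* or a *retreat*. Every advance $y$ has a *reserve* $a(y)$, which is a node with $a(y)<y$. The *region* of a node $u$ is
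$$R(u)=\{u\}\cup\{x:\text{in the chain of }x,\ u\text{ is directly followed by an advance}\}.$$
Say that $k$ *enters at* $\sigma$ if the $k$-th oracle program on input $k$ converges at $\sigma$ but at no proper $U$-ancestor of $\sigma$.

The number $0$ is a node, with chain $0$. Treat $\sigma=1,2,\ldots$ in turn. First wait until $r(x)$ is defined for all nodes $x<\sigma$. If this wait does not end, $T_{e,w}$ remains finite. Let $u$ be the nearest proper $U$-ancestor of $\sigma$ which is a node, and let $u_0,\ldots,u_n$ be its chain. An advance $u_{i+1}$ in this chain is *refuted at* $\sigma$ if one of the following holds.

- (R1) Some $x\in R(u_i)$ with $x<\sigma$ has $r(x)<r(a(u_{i+1}))$.
- (R2) The number $k$ enters at $\sigma$, where $k$ is the number of advances among $u_0,\ldots,u_i$.

Apply the first case that fits.

1. Some advance in the chain is refuted at $\sigma$. Let $u_{i+1}$ be the first one. Then $\sigma$ becomes a retreat with chain $u_0,\ldots,u_i,\sigma$ and parent $a(u_{i+1})$.
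2. For all $m\le u$, the computation of $h(m)$ converges at $\sigma$ with a value below $\sigma$. Then $\sigma$ becomes an advance with chain $u_0,\ldots,u_n,\sigma$ and parent $u$. Its reserve $a(\sigma)$ is the least number at which $r$ takes its minimum on $\{x\in R(u):x<\sigma\}$.
3. Otherwise $\sigma$ is not a node.

*Chains.* For nodes $x<y$, write $x\to y$ if the chain of $y$ arises from that of $x$ in one of two ways:

- by appending $y$, or
- by deleting an advance together with everything after it and then appending $y$, where $y$ is a retreat.

By construction, $x\to y$ holds for consecutive true nodes. It also holds whenever $x$ is the parent of $y$. This is clear for advances. In Case 1 the parent lies in $R(u_i)$, so its chain starts with $u_0,\ldots,u_i$ and either stops there or continues with an advance.

Along an infinite sequence $x_0\to x_1\to\cdots$, a deleted entry never returns, since appended entries exceed all earlier ones. Moreover the chains converge to an infinite sequence. Indeed, once the entries in positions $0,\ldots,i$ have settled, position $i+1$ is occupied from the next step on. Its entry then changes at most once, from an advance to a retreat.

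Call a sequence an *infinite chain* if all its nonempty finite initial parts are chains. Its entries lie on a branch of $U$ and so are true. If an infinite chain exists, there are infinitely many true nodes, and it is the limit of their chains. So there is at most one, and we denote it by $\Lambda=\lambda_0,\lambda_1,\ldots$. We note three facts.

- (F1) Along any branch of $T_{e,w}$ the chains converge to $\Lambda$.
- (F2) An entry $y$ of $\Lambda$ occurs in the chain of every true node $x\ge y$.
- (F3) A node is the parent of at most one true advance, because the parent of a true advance is the preceding true node.

Also, the chain of a true retreat contains fewer advances than that of the preceding true node. So if there are infinitely many true nodes, there are infinitely many true advances.

**Claim 1.** *$T$ has no $A$-ranking.*

Suppose that $\varphi_e$ is one. Then $m_e$ is total, and by (C2) we can fix $w$ such that $h=h_{e,w}$ is total. All waits in the construction of $T_{e,w}$ end. Since $h$ is total, every true node is followed by another one. So there are infinitely many true advances, and $A$ computes their sequence. We show that the ranks of their parents decrease.

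Let $y$ be a true advance with parent $u$. Every advance $z$ in the chain of $y$ satisfies $r(a(z))\le r(u)$. For $z=y$ this follows from the choice of $a(y)$. Any other such $z$ was not refuted at $y$, and $u$ belongs to the region of its parent, so the inequality follows from (R1).

Let $u'$ be the parent of the next true advance. If $u'=y$, then $r(u')<r(u)$. Otherwise the true nodes after $y$, up to and including $u'$, are all retreats. Then the parent of $u'$ is $a(z)$ for an advance $z$ in the chain of $y$, and $r(u')<r(a(z))\le r(u)$. This gives an $A$-computable descending sequence and proves Claim 1.

For the rest of the proof let $f$ be a branch of some $T_{e,w}$. Then all waits end and $\Lambda$ exists. There are infinitely many true advances, so $h$ is total by the condition of Case 2. By (C1), $m_e$, $D$ and $E$ are total.

**Claim 2.** *$\Lambda$ contains infinitely many advances.*

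The codes of the elements of $R(u)$ form an r.e. set whose index is a computable function of $u$, and $\beta$ dominates this function. Hence for almost all $j$, the region $R(\lambda_j)$ has an element $z_j$ of least rank with $z_j\le D(\lambda_j)$.

Suppose that $\Lambda$ contains exactly $k$ advances, and let $j$ be large. Then $\lambda_{j+1}$ is a retreat. It was caused by the refutation of a true advance $y_j$ with parent $\lambda_j$. The chain of $\lambda_j$ contains $k$ advances, and $k$ enters at no more than one true number. So for large $j$ the refutation was by (R1). Thus $r(z_j)<r(a(y_j))$, and the choice of the reserve gives $z_j\ge y_j$. By the condition of Case 2,
$$h(m)<y_j\le z_j\le D(\lambda_j)\qquad\text{for all }m\le\lambda_j .$$

Furthermore $\lambda_{j+1}\le\nu(z_j)$. To see this, note that $y_j$ occurs in the chain of every true node $x$ with $y_j\le x<\lambda_{j+1}$. If $\sigma=\nu(z_j)$ were below $\lambda_{j+1}$, then $z_j$ would refute $y_j$ at $\sigma$. So $\sigma$ would be a true node in this range whose chain omits $y_j$.

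For large $j$ and $\lambda_j\le n<\lambda_{j+1}$ we now get
$$h(n)<D(\lambda_{j+1})\le D(\nu(D(\lambda_j)))\le E(n).$$
This contradicts (C1) and proves Claim 2.

**Claim 3.** *If $x$ lies on $f$ and $y$ is a true entry of the chain of $x$, then $y$ belongs to $\Lambda$.*

Let $u_0,\ldots,u_n$ be the chain of $x$. Suppose that $y$ is not in $\Lambda$, and take the least $j$ with $u_{j+1}\ne\lambda_{j+1}$. Then $u_{j+1}$ is $y$ or a $U$-ancestor of $y$, so it is true.

By (F1), the entries $u_0,\ldots,u_j$ are never deleted along $f$ after $x$, while $u_{j+1}$ is. So $u_{j+1}$ is an advance, and at some step $x'\to y'$ of $f$ with $x'\ge x$ it is replaced by the retreat $y'$. This entry cannot change again. Hence $y'=\lambda_{j+1}$, and $y'$ is true.

By Case 1, the parent $x'$ of $y'$ is then the reserve of a true advance with parent $u_j$. By (F3) this advance is $u_{j+1}$. So $x'=a(u_{j+1})<u_{j+1}\le x\le x'$, which is impossible. This proves Claim 3.

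*Computing the jump.* Let $y$ be the $(k+1)$-st advance of $\Lambda$. If $k$ entered at a true number $\sigma>y$, then by (F2) and (R2) the advance $y$ would be refuted at $\sigma$. The chain of $\sigma$ would omit $y$, contrary to (F2). Therefore
$$k\in g'\iff\text{the $k$-th oracle program on input $k$ converges at }y. \tag{$**$}$$
With $f\oplus g$, search along $f$ for a node whose chain has a $(k+1)$-st advance which is true. The search succeeds by (F1) and Claim 2, and the advance found is $y$ by Claim 3. Thus $A'\le_Tf\oplus A$. ∎

It follows that for these oracles the result of [15] cannot be improved.

**Theorem 3.2** *Let $A$ be a singleton satisfying $(*)$. Then $\mathrm{Conv}[B]\subseteq\mathrm{Lin}[A]$ iff $A'\le_TB$.*

**Proof** If $A'\le_TB$, the inclusion follows from $\mathrm{Conv}[A']\subseteq\mathrm{Lin}[A]$ [15]. Conversely, suppose the inclusion holds. Then $B$ computes $A$ by Theorem 2.3. By Theorem 2.2 it also computes a branch $f$ of the tree from Theorem 3.1. Hence $A'\le_Tf\oplus A\le_TB$. ∎

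The assumption that $A$ is a singleton cannot simply be dropped. If $A$ computes Kleene's $\mathcal O$, then $(*)$ holds. But then every standard tree with a branch has an $A$-computable one [14], and a tree without a branch is well-ordered by the Kleene–Brouwer order on its paths. So in this case $\mathrm{Conv}[A]\subseteq\mathrm{Lin}[A]$.

## 4 Oracles for Which the Jump Is Not Necessary

This section shows that, for r.e. sets, condition $(*)$ is exactly what the lower bound requires. Call a branch *$A$-bounded* if some $A$-computable function majorizes it.

The first lemma deals with a single set that is r.e. in $A$. The construction may act against this set only at the stages in a given set $Y$.

**Lemma 4.1** *Let $A$ be r.e. and let $T$ be a standard tree without an $A$-bounded branch. From indices of a set $W$ r.e. in $A$ and of a computable set $Y$, one can compute an index of a total computable function $\ell:\mathbb N\to\mathbb Q$ such that:*

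(a) *$\ell(t)\le\ell(p(t))$ for all $t\neq 0$;*

(b) *if $Y$ is finite, then $\ell$ has finite range;*

(c) *if $Y$ is infinite and $W\neq\emptyset$, then $\{t\in W:\ell(t)\le q\}$ is finite and nonempty for some $q$.*

**Proof** Since $A$ is r.e., one can list *axioms* $(t,N)$ with $N$ finite such that $t\in W$ iff some listed $(t,N)$ has $N\cap A=\emptyset$. Such an axiom is called *correct*. An axiom is *dead* at stage $s$ if an element of $N$ has been enumerated into $A$ by then.

We maintain a stack. Its $i$-th entry consists of an axiom and a rational interval $[b_i,q_i]$, where
$$b_0=\infty>q_1\ge b_1>q_2\ge b_2>\cdots.$$
Start with the empty stack and $\ell(0)=0$. Stage $s\ge1$ has three steps.

1. If some entry has a dead axiom, remove the first such entry and all later ones.
2. Let $n$ be the height of the stack. If $s\in Y$, look for the first axiom $(t,N)$ listed by stage $s$ which is not dead and satisfies $t<s$ and $\ell(t)<b_n$. If there is one, push it, with $q_{n+1}=\ell(t)$ and $b_{n+1}=\min\{\ell(t'):t'<s\}$.
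3. If $\ell(p(s))$ lies in no interval of the stack, put $\ell(s)=\ell(p(s))$. If it lies in $[b_i,q_i]$, put $\ell(s)=b_i-1$ when entry $i$ is the last one, and $\ell(s)=(b_i+q_{i+1})/2$ otherwise.

Property (a) is clear. If $Y$ is finite, only finitely many entries are ever pushed, which gives (b).

Call an entry *permanent* if it is never removed. This happens iff its axiom and those of the earlier entries are correct, so $A$ can decide it. Let entry $i$ be permanent and pushed at stage $s_i$. From then on no node gets a value in $[b_i,q_i]$. Hence
$$F_i=\{t:b_i\le\ell(t)\le q_i\}$$
consists of numbers below $s_i$. It contains an element of $W$.

Every $t$ with $\ell(t)<b_i$ has a proper ancestor in $F_i$. To see this, let $t'$ be the first node on the path to $t$ with $\ell(t')<b_i$. By the choice of $b_i$ we have $t'\ge s_i$. Since $\ell(p(t'))\ge b_i>\ell(t')$, at stage $t'$ the value $\ell(p(t'))$ was in the interval of some entry $j\le i$. If $j<i$, then $\ell(t')>q_{j+1}\ge b_i$, which is false. So $p(t')\in F_i$.

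Suppose there were infinitely many permanent entries. Every element of $F_{i+1}$ has a proper ancestor in $F_i$. So there would be arbitrarily long paths $t_0,t_1,\ldots,t_m$ with $t_i\le\max F_{i+1}$ for all $i\le m$. König's lemma would give an $A$-bounded branch. Therefore the number $n$ of permanent entries is finite.

Now let $Y$ be infinite. We show that no $t\in W$ has $\ell(t)<b_n$. Otherwise, take the first correct axiom $(t,N)$ with $\ell(t)<b_n$. Step 2 chooses this axiom at every sufficiently late stage in $Y$ at which it finds the stack at height $n$. There are arbitrarily late such stages, because $Y$ is infinite and no entry in position $n+1$ is permanent. But the entry pushed at such a stage is permanent, a contradiction.

If $W\ne\emptyset$, it follows that $n\ge1$ and $\{t\in W:\ell(t)\le q_n\}=W\cap F_n$. This proves (c). ∎

When such functions are combined lexicographically, only the first one with an infinite $Y$ is sure to have an effect. This turns out to be enough, by the following relativized form of Arslanov's criterion [1, 8]:

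> If $X$ is r.e. in $Z$ and $X\oplus Z$ computes a total function $d$ with $d(e)\neq\varphi_e^Z(e)$ for all $e$, then $Z'\le_TX\oplus Z$.

**Theorem 4.2** *Let $A$ be r.e. and not high$_2$. Then every standard tree without an $A$-bounded branch has an $A$-ranking.*

**Proof** The relation $\varphi_e^{K'}(e)\!\downarrow\,=j$ is $\Sigma^0_3$. So there are uniformly computable sets $Y_{e,k}$ such that
$$\varphi_e^{K'}(e)\!\downarrow\,=j\iff Y_{e,\langle j,i\rangle}\text{ is infinite for some }i.$$

Fix $e$. For strings $\rho$ of rationals we define, by recursion on the length, uniformly computable *cells* $C_\rho$ and functions $\ell_\rho$. The cell of the empty string is $\mathbb N$. If $\rho$ has length $k=\langle j,i\rangle$, let $\ell_\rho$ be given by Lemma 4.1 for
$$W=\{t\in W_j^A\cap C_\rho:t\ge k\}\quad\text{and}\quad Y=Y_{e,k},$$
and put $C_{\rho q}=\{t\in C_\rho:\ell_\rho(t)=q\}$.

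Let $v_e(t)$ be the string $\rho$ of length $t+1$ with $t\in C_\rho$. Then $v_e$ is a ranking with respect to the Kleene–Brouwer order. Indeed, $v_e(t)$ is longer than $v_e(p(t))$, and by Lemma 4.1(a) it is smaller at the first difference, if there is one.

We claim that if $\varphi_e^{K'}(e)\!\downarrow\,=j$, then $W_j^A$ is empty or has an element of least $v_e$-rank. Take the least $k$ such that $Y_{e,k}$ is infinite. It has the form $\langle j,i\rangle$. By Lemma 4.1(b), only finitely many cells $C_\rho$ with $|\rho|=k$ are nonempty.

The set $X=\{t\in W_j^A:t\ge k\}$ omits only finitely many elements of $W_j^A$. So it suffices to prove the claim for $X$, and we may assume $X\ne\emptyset$. Let $\rho$ be the lexicographically least string of length $k$ whose cell meets $X$. By Lemma 4.1(c), some set $\{t\in X\cap C_\rho:\ell_\rho(t)\le q\}$ is finite and nonempty. Its elements have lower rank than all other elements of $X$. This proves the claim.

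Suppose now that no $v_e$ is an $A$-ranking. Let $d(e)$ be the least $j$ such that $W_j^A$ is nonempty and has no element of least $v_e$-rank. Then $d$ is total and $d\le_TA''$. By the claim, $d(e)\ne\varphi_e^{K'}(e)$ for all $e$. Since $A$ is r.e., $A''$ is r.e. in $K'$, and $K'\le_TA''$. Arslanov's criterion yields $K''\le_TA''$. So $A$ is high$_2$, contrary to the assumption. ∎

**Theorem 4.3** *Let $A$ be r.e. and not high$_2$. Then $\mathrm{Conv}[B]\subseteq\mathrm{Lin}[A]$ iff $B$ is PA over $A$.*

**Proof** Necessity is Theorem 2.3. Let $B$ be PA over $A$, and suppose that a standard tree has a branch majorized by an $A$-computable function. The paths majorized by this function can be coded into an infinite $A$-computable binary tree, so $B$ computes a branch. Thus a standard tree without a $B$-computable branch has no $A$-bounded branch. Theorems 4.2 and 2.2 now give the inclusion. ∎

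## 5 Characterizing Linear Bounds by Convergence

Both characterizations in [15, Theorems 2.2 and 2.4] have the form $\mathrm{Conv}[\mathcal D]$, where $\mathcal D$ is the set of all degrees or $\{\mathbf 0\}$. For the oracles of Section 3, linear bounds have no description of this form. The reason is that the tree $T$ has no $A$-ranking, while each of its components that carries a branch has one.

**Theorem 5.1** *Let $A$ be a singleton satisfying $(*)$. Then there is no set $\mathcal D$ of Turing degrees with $\mathrm{Lin}[A]=\mathrm{Conv}[\mathcal D]$.*

**Proof** Suppose that $\mathcal D$ is such a set, and use the notation from the proof of Theorem 3.1. By Theorem 2.1, $S_T\notin\mathrm{Lin}[A]$, and so some degree in $\mathcal D$ computes a branch of some $T_{e,w}$. By the same theorem, $S_{T_{e,w}}\notin\mathrm{Conv}[\mathcal D]$. We obtain a contradiction by giving an $A$-ranking of $T_{e,w}$.

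Since $T_{e,w}$ has a branch, it is decidable and $m_e$ is total. Call $z\in R(u)$ a *record of $u$* if $r(z)<r(z')$ for all $z'\in R(u)$ with $z'<z$. Each $u$ has only finitely many records, because $r$ takes a minimum on $R(u)$. The reserve of an advance is a record of its parent. For $x>u$ put
$$\mu(u,x)=\min\{r(z):z\in R(u),\ z<x\}.$$

For a node $x$ with chain $u_0,\ldots,u_n$, let $v(x)$ be the string of $n$ triples whose triple in position $i<n$ is
$$\begin{cases}(\mu(u_i,x),\,0,\,u_{i+1})&\text{if }u_{i+1}\text{ is an advance},\\[2pt] (r(p(u_{i+1})),\,1,\,u_{i+1})&\text{if }u_{i+1}\text{ is a retreat.}\end{cases}$$
In both cases the first component is $r(z)$ for a record $z$ of $u_i$. Order the triples lexicographically and the strings by the Kleene–Brouwer order.

*The map $v$ is a ranking.* Let $y$ be a child of $x$. As far as the two chains agree, the triples of $y$ are at most those of $x$, since $y>x$. If the chain of $y$ arises by appending, then $v(y)$ is also longer, and so it lies below $v(x)$. Otherwise the last triple of $v(y)$ is $(r(x),1,y)$, in some position $i$. The triple of $v(x)$ in this position starts with $\mu(u_i,x)$. Since $x$ is a record of $u_i$, we have $r(x)<\mu(u_i,x)$. So again $v(y)$ lies below $v(x)$.

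*It is an $A$-ranking.* Suppose that $x_0,x_1,\ldots$ is $A$-computable and that the strings $v(x_k)$ descend. The triples before position $i$ determine $u_i$. Once they have settled, the triple in position $i$ exists from the next step on, does not increase, and ranges over a well-ordered set. So the strings converge to an infinite sequence $L$ of triples. Their third components, preceded by $0$, form an infinite chain, which must be $\Lambda$.

Let $\mu_i$ be the minimum of $r$ on $R(\lambda_i)$. Since $x_k\to\infty$, the triple $L(i)$ equals $(\mu_i,0,\lambda_{i+1})$ if $\lambda_{i+1}$ is an advance. Otherwise it equals $(q,1,\lambda_{i+1})$, where $q=r(p(\lambda_{i+1}))\ge\mu_i$.

We compute $L$ from $A\oplus K$. Given $L(0),\ldots,L(i-1)$, we know $\lambda_0,\ldots,\lambda_i$, and $K$ provides $\mu_i$. Search simultaneously for the following two things.

- A true retreat $y$ with chain $\lambda_0,\ldots,\lambda_i,y$. Along the true nodes, $y$ could be deleted only together with one of $\lambda_0,\ldots,\lambda_i$. So $y=\lambda_{i+1}$ by (F2).
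- A string $v(x_k)$ which continues $L(0),\ldots,L(i-1)$ with a triple $(\mu_i,0,y)$. Since the strings descend, $L(i)\le(\mu_i,0,y)$. So $\lambda_{i+1}$ is an advance, namely the unique true advance with parent $\lambda_i$.

One of the searches succeeds, and either outcome determines $L(i)$. Hence $\Lambda\le_TA\oplus K$, and $(**)$ gives $A'\le_TA\oplus K$. Then $(A\oplus K)''\le_TA''\le_T(A\oplus K)'$, which is impossible. ∎

The last theorem completes Table 1.

**Theorem 5.2** *For an r.e. set $A$ the following are equivalent:*

(a) *$A$ is not high$_2$.*

(b) *$\mathrm{Lin}[A]=\mathrm{Conv}[B]$ for some oracle $B$.*

(c) *$\mathrm{Lin}[A]=\mathrm{Conv}[\mathcal D]$ for some set $\mathcal D$ of Turing degrees.*

**Proof** Clearly (b) implies (c), and (c) implies (a) by Theorem 5.1.

Assume (a). By the relativized hyperimmune-free basis theorem [11], there is a $B$ which is PA over $A$ and such that every $B$-computable function has an $A$-computable majorant. Theorem 4.3 gives $\mathrm{Conv}[B]\subseteq\mathrm{Lin}[A]$.

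For the reverse inclusion we use the argument of [15, Theorem 2.3]. If a learner with a counter in a linear order $Q$ diverges on a $B$-computable function, then $Q$ contains a $B$-computable sequence $q_0>q_1>\cdots$. Take an $A$-computable $b$ such that $q_n$ is among the first $b(n)$ elements enumerated into $Q$. Put $q'_0=q_0$, and let $q'_{n+1}$ be the largest element below $q'_n$ among the first $b(n+1)$ elements of $Q$. By induction $q_n'$ exists and $q'_n\ge q_n$. So $Q$ has an $A$-computable descending sequence. ∎

## 6 Conclusion and Future Work

For r.e. oracles, the inclusion $\mathrm{Conv}[A']\subseteq\mathrm{Lin}[A]$ is optimal exactly when $A$ is high$_2$. Otherwise the jump can be lowered to the PA degrees over $A$ and no further. No intermediate threshold occurs, and the same division decides whether linear bounds can be characterized by convergence on a set of degrees.

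Lemma 4.1 uses that an axiom, once dead, stays dead. It therefore does not cover the sets below $K$ which are neither high$_2$ nor of r.e. degree. For these, Theorem 2.3 and [15] place the threshold between "PA over $A$" and $A'$, and it is open whether it can lie strictly in between. It is also open what the threshold is for oracles in general when they are not singletons.

## References

[1] Marat Arslanov: On some generalizations of a fixed point theorem. *Soviet Mathematics (Iz. VUZ)* 25 (1981) 1–10.

[2] Wesley Calvert, Johanna Franklin and Dan Turetsky: Structural highness notions. arXiv:2109.07619 (2021).

[3] S. Barry Cooper, James Gay, Charles Harris, Kyung Il Lee and Anthony Morphett: Linearisations and the Ershov hierarchy. *Computability* 7 (2018).

[4] Rodney Downey, Denis Hirschfeldt, Steffen Lempp and Reed Solomon: Computability-theoretic and proof-theoretic aspects of partial and linear orderings. *Israel Journal of Mathematics* 138 (2003) 271–289.

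[5] Rūsiņš Freivalds and Carl Smith: On the role of procrastination in machine learning. *Information and Computation* 107 (1993) 237–271.

[6] Jun Le Goh, Arno Pauly and Manlio Valenti: Finding descending sequences through ill-founded linear orders. *Journal of Symbolic Logic* 86 (2021) 817–854. Continued and partly corrected in arXiv:2401.11807.

[7] E. Mark Gold: Language identification in the limit. *Information and Control* 10 (1967) 447–474.

[8] Carl Jockusch, Manuel Lerman, Robert Soare and Robert Solovay: Recursively enumerable sets modulo iterated jumps and extensions of Arslanov's completeness criterion. *Journal of Symbolic Logic* 54 (1989) 1288–1323.

[9] Carl Jockusch and Thomas McLaughlin: Countable retracing functions and $\Pi^0_2$ predicates. *Pacific Journal of Mathematics* 30 (1969) 67–93.

[10] Carl Jockusch and David Posner: Double jumps of minimal degrees. *Journal of Symbolic Logic* 43 (1978) 715–724.

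[11] Carl Jockusch and Robert Soare: $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society* 173 (1972) 33–56.

[12] Donald Martin: Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 12 (1966) 295–310.

[13] Joseph Rosenstein: Recursive linear orderings. In: *Orders: Description and Roles*, North-Holland, Amsterdam (1984) 465–475.

[14] Gerald Sacks: *Higher Recursion Theory.* Springer-Verlag, Heidelberg, 1990.

[15] Arun Sharma, Frank Stephan and Yuri Ventsov: Generalized notions of mind change complexity. *Proceedings of the Tenth Annual Conference on Computational Learning Theory* (1997) 96–108. Journal version: *Information and Computation* 189 (2004) 235–262. Theorem numbers refer to the conference version.
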